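# Isospectral hierarchical factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the hierarchical factor models of $N$ variables whose correlation matrices have prescribed eigenvalues. Each factor is assumed to have the same loading on all the variables of its group. For almost every spectrum there are at most $4^NN!$ such models, up to relabelling. We show that this bound is sharp up to an exponential factor: for large $N$ there is an open set of spectra each shared by at least $c^NN!$ models. The number of tree shapes sharing a spectrum can grow at an exponential rate arbitrarily close to that of all shapes. There are also open sets of spectra that determine the model. For Gaussian variables of known variance, the sample eigenvalues of isospectral models have the same law at every sample size.

---

A large correlation matrix is commonly summarized either by its eigenvalues [1] or by a dendrogram [2]. Factor models connect the two descriptions. Lillo and Mantegna [3] computed the spectra of several factor models, and the dressing of these spectra by the noise of a finite sample. Their hierarchical example has one common factor and a subfactor for each of two groups. The version with a factor at every node of a dendrogram was developed in [4]. The $N$ variables are the leaves of a rooted binary tree, and

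$$x_i(t)=\sum_{v\ \text{above}\ i}\gamma_v f_v(t)+\gamma_i^{(0)}\epsilon_i(t).\tag{1}$$

Factors and noise terms are uncorrelated with unit variance, and $\gamma_i^{(0)}$ makes the variance of $x_i$ equal to one. In the terminology of [3] the model is degenerate, since $\gamma_v$ does not depend on $i$. Let $\rho_v$ be the sum of $\gamma^2$ over $v$ and its ancestors, and let $i\wedge j$ be the lowest common ancestor of $i$ and $j$. Then

$$C_{ij}=\rho_{i\wedge j}\quad(i\ne j),\qquad C_{ii}=1.\tag{2}$$

The $\rho_v$ are arbitrary numbers in $[0,1]$ that do not decrease away from the root. By a *model* we mean a matrix (2) up to relabelling of the variables, and by a *shape* an unlabelled rooted binary tree. The number $W_N$ of shapes satisfies $W_N\le4^N$ and $W_N^{1/N}\to w=2.483\ldots$ [5].

A model has $N-1$ parameters. Since its trace is $N$, it also has exactly $N-1$ free eigenvalues. In this letter we ask whether the computation of [3] can be reversed: what is the number $m(\lambda)$ of models with spectrum $\lambda$?

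Noise dressing does not separate these models. Suppose the $N\times T$ data matrix $X$ has independent Gaussian columns, normalized by the true variances. If $C'=OCO^{\mathsf T}$ with $O$ orthogonal, then $OX$ is a sample from $C'$. The eigenvalues of $\hat C=XX^{\mathsf T}/T$ therefore have the same joint law under both models, for every $T$.

For $N\le3$ the smallest eigenvalue and $\operatorname{tr}C^2$ determine the model. For $N=4$ uniqueness already fails among the two-group models of [3]. Take a within-group correlation of $0.55$. Groups of sizes $(2,2)$ with mutual correlation $0.35$, and groups of sizes $(3,1)$ with mutual correlation $0.25$, both give the spectrum $(2.25,\,0.85,\,0.45,\,0.45)$.

Isospectral trees are known for other matrices. Schwenk [6] treated adjacency matrices, and Matsen and Evans [7] treated several matrices of unweighted binary trees. Morán Ledezma [8] gives an isospectral pair for an operator on ultrametric trees. For the different problem of choosing a diagonal to obtain a given spectrum, Friedland [9] showed that there are generically $N!$ complex solutions. We know of no earlier count for (2), where the solutions must be real and ordered along the tree.

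Below, volumes of sets of spectra refer to Lebesgue measure on $\{\lambda_1\ge\dots\ge\lambda_N\ge0,\ \sum\lambda_i=N\}$, in the coordinates $\lambda_2,\dots,\lambda_N$. We prove three statements.

**(A)** *Let $N\ge2$. For almost every $\lambda$, each shape carries at most $N!$ models with spectrum $\lambda$, so that $m(\lambda)\le W_N\,N!$. On some nonempty open set, $m(\lambda)=1$.*

**(B)** *There is $c>0$ such that, for all large $N$, $m(\lambda)\ge c^NN!$ on an open set that fills a fraction at least $c^N$ of all spectra. Given a fixed model $C_0$ and $\delta>0$, the set can be chosen so that its eigenvalue distributions are within Lévy distance $\delta$ of that of $C_0$. The constant $c$ then depends on $C_0$ and $\delta$.*

**(C)** *For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $N$, every spectrum in some nonempty open set occurs on at least $(w-\delta)^N$ shapes, with at least $c^NN!$ models on each of them.*

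In particular, the average of $m$ over all spectra is $N!$ up to a factor exponential in $N$.

We work with $M=C-I$. Its spectrum is a *list*, meaning a nonincreasing sequence with sum zero. We call the first entry the top entry and the others the lower entries. For a given tree, let $\Omega$ be the open set of parameters that lie in $(0,1)$ and increase strictly away from the root. A matrix with parameters in $\Omega$ determines its shape. Let $\Lambda(\rho)$ be the vector of lower eigenvalues of $M$. We call $\rho$ *regular* if the spectrum is simple and $\Lambda$ has nonzero Jacobian at $\rho$.

The upper bound in (A) is immediate. On a fixed tree, $\rho\mapsto(\operatorname{tr}M^2,\dots,\operatorname{tr}M^N)$ is a polynomial self-map of $\mathbb R^{N-1}$ with degrees $2,\dots,N$. By Sard's theorem almost every value is regular, and by Bézout's theorem a regular value has at most $N!$ preimages. Power sums are smooth coordinates on simple spectra, so the exceptional spectra form a null set.

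For the lower bounds we need regular points, also in the presence of weights.

*Lemma 1. Fix a binary tree with $n\ge2$ leaves and weights $u_i>0$. For the matrices with zero diagonal and entries $u_iu_j\rho_{i\wedge j}$, the regular points are open and dense.*

Regularity means that two polynomials in $\rho$ do not vanish: the discriminant and the Jacobian of the power sums. One regular point therefore suffices. The case $n=2$ is clear.

For $n>2$, let $A$ and $B$ be the branches at the root, with $n_A\ge2$. By induction we may choose $M_A$ regular and invertible, with $u_A^{\mathsf T}M_A^{-1}u_A\ne0$. The last two conditions are generic, because at $\rho\equiv1$ the matrix is invertible and this quantity equals $n_A/(n_A-1)$. Choose $M_B$ regular, or zero if $B$ is a leaf. Write $(\alpha_k,\psi_k)$ and $(\beta_l,\phi_l)$ for the eigenpairs of the branches, and put

$$\kappa=\sum_{k,l}\frac{(u_A\cdot\psi_k)^2(u_B\cdot\phi_l)^2}{\alpha_k-\beta_l}.\tag{3}$$

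If $M_B$ is scaled towards zero, $\kappa$ tends to $|u_B|^2\,u_A^{\mathsf T}M_A^{-1}u_A$. We may thus assume that the two spectra are disjoint and $\kappa\neq0$.

Join the branches with a root correlation $\varepsilon$. Near $\varepsilon=0$ the eigenvalues are analytic and even in $\varepsilon$, hence analytic in $s=\varepsilon^2$. As coordinates on spectra take the lower eigenvalues coming from $A$, the lower eigenvalues coming from $B$, and the sum $S$ of all eigenvalues coming from $A$. At $s=0$ we have $S\equiv0$ and $\partial S/\partial s=\kappa$. The Jacobian in $(\rho_A,\rho_B,s)$ is therefore block triangular and nonsingular there. It remains nonsingular for small $s>0$, which proves the lemma.

We can now find spectra that determine the model. Let $M^\circ$ consist of $K=\lceil N/2\rceil$ mutually uncorrelated groups. These are pairs with correlations $1>a_1>a_2>\dots>0$, followed for odd $N$ by a single variable, for which we put $a_K=0$.

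The spectrum of $M^\circ$ is symmetric about zero. A model with this spectrum has $\operatorname{tr}M^3=0$, so no three variables are positively correlated with one another. Positive correlation is transitive by (2). The model therefore consists of pairs and single variables, and equals $M^\circ$.

By compactness, any model with a nearby spectrum is close to $M^\circ$ after relabelling. Its pairs are then sibling leaves. A pair of siblings with correlation $a_j$ contributes the eigenvalue $-a_j$, so the spectrum determines the perturbed values $a_j$. The other eigenvalues are those of the $K\times K$ matrix with diagonal $a_j$ and off-diagonal entries $u_iu_j\rho_{ij}$. Here $u_i^2$ is the size of group $i$, and the correlations $\rho_{ij}$ between groups are small.

For $k<K$, let $S_k$ be the sum of the $k$ largest eigenvalues minus $a_1+\dots+a_k$. This is a function of the spectrum. It is analytic in the $\rho_{ij}$, vanishes when all those with $i\le k<j$ vanish, and is unchanged when these change sign together. Second-order perturbation theory then gives

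$$S_k=(1+o(1))\sum_{i\le k<j}\frac{u_i^2u_j^2\rho_{ij}^2}{a_i-a_j}.\tag{4}$$

Hence $S_k$ is comparable to $\sigma_k^2$, where $\sigma_k=\max_{i\le k<j}\rho_{ij}$.

Consider spectra for which every $S_k$ is positive and every ratio $S_{k+1}/S_k$ is below a small constant. Then $\sigma_1>\sigma_2>\dots>0$, so the maximum defining $\sigma_k$ is attained at $j=k+1$. The inequality $\rho_{il}\ge\min(\rho_{ij},\rho_{jl})$ now gives, by induction on $k$, that $\rho_{i,k+1}=\sigma_k$ for all $i\le k$. The tree is thus determined.

To recover the $\sigma_k$, expand $S_k$ in powers of them. In each monomial the variable of highest index has an even exponent. Indeed, when the later variables vanish, changing the sign of one group reverses that variable alone. A monomial of degree at least three that contains $\sigma_j$ is therefore $O(\sigma_1\sigma_j^2)$. By (4), the matrix $\partial S_k/\partial(\sigma_j^2)$ is a constant triangular matrix with positive diagonal, plus $O(\sigma_1)$. So the map $(\sigma_j^2)\mapsto(S_k)$ is injective on the convex cone $\sigma_1^2>\sigma_2^2>\dots>0$ near the origin.

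These spectra thus have $m\le1$. Models of the form just found, with small and rapidly decreasing $\sigma_k$, have such spectra and fill an open subset of $\Omega$. By Lemma 1 their spectra contain an open set. This completes (A).

We turn to spectra with many models. We obtain exact solutions from the Brouwer degree, as Landau did for Toeplitz matrices [10]. Let $Q(x,r)$ be the open cube of half-side $r$ centred at the lower entries of a list $x$. We say that $x$ is *$r$-covered* on a tree if there is an open set $U$, with compact closure in $\Omega$, such that

- the root correlation is at least $r$ on $U$;
- $\Lambda(\partial U)$ avoids $Q(x,r)$, and $\Lambda$ has nonzero degree on $U$ over this cube.

Every point of the cube is then attained. For a smaller open cube $Q'$ inside it, the set $U\cap\Lambda^{-1}(Q')$ has the same degree, and its boundary maps into $\partial Q'$. We say *covered* when $r$ is immaterial. A covered list has distinct entries and remains covered when scaled down. The spectrum of a regular point of $\Omega$ is covered.

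*Lemma 2. For $\delta\in(0,1)$ and all large $n$, some list of length $n$ is covered on at least $(w-\delta)^n$ shapes.*

Fix $\ell\ge3$ and write $n=K\ell+\ell'$ with $\ell<\ell'\le2\ell$. Start from a block of $\ell'$ variables and attach $K$ blocks of $\ell$ variables one after another, each at a new root. The sequence of shapes of these $K$ blocks can be read from the final shape. By the pigeonhole principle, some multiset of $K$ shapes has at least $W_\ell^K/(K+1)^{W_\ell}$ distinct orderings. This exceeds $(w-\delta)^n$ if first $\ell$ and then $n$ is large. We show that one list is covered for all these orderings.

Collapse each block to a leaf whose weight is the square root of its size. Lemma 1 gives a regular point of $\Omega$ for this weighted tree, with spectrum $y$, and a small closed ball $D\subset\Omega$ around it on which $\Lambda$ is a diffeomorphism. The degree at $y$ remains nonzero under small changes of the weights.

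On each block choose a regular point of $\Omega$ with nearly constant correlations and top eigenvalue $p=1/2$. Arrange that the lower eigenvalues of all the blocks are distinct; this is possible by Lemma 1 and because $\ell\ge3$. The top unit eigenvector of block $j$ is nearly uniform. The sum $u_j$ of its entries is therefore as close as we wish to the square root of the block size, whatever the shape of the block.

Fix an ordering. Use regularity to shift the lower eigenvalues of the blocks by $\varepsilon\xi$, with $\xi$ in a closed ball about zero. Let $\zeta_j$ be the sum of the components of $\xi$ in block $j$. Join the blocks with correlations $\varepsilon\rho$, where $\rho\in D$. For small $\varepsilon$ the resulting parameters lie in $\Omega$.

The coupling vanishes inside each block, so it moves the lower eigenvalues of the blocks by only $O(\varepsilon^2)$. Up to the same error, the other $K+1$ eigenvalues are those of

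$$pI+\varepsilon\,\big[\operatorname{diag}(-\zeta_j)+(u_iu_j\rho_{i\wedge j})_{i\ne j}\big].\tag{5}$$

After centring and division by $\varepsilon$, the spectral map therefore converges uniformly to the map sending $(\xi,\rho)$ to $\xi$ and the lower eigenvalues of the bracket. Its degree at $(0,y)$ is nonzero: solutions have $\xi=0$, so the diagonal term can be removed by a homotopy. For small $\varepsilon$, the list made of $p+\varepsilon y$ and the original lower eigenvalues is thus covered for every ordering. This proves the lemma.

To reach $N!$ we need a quantitative way of joining two models. Fiedler [11] joined nonnegative matrices along their top eigenvectors, which moves only the two top eigenvalues. Equation (2) forces a constant coupling instead, and the lower eigenvalues move as well. We imitate Fiedler's operation by making the two top eigenvalues nearly equal and keeping all the others apart.

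*Lemma 3. Let $x$ and $y$ be $20g$-covered lists of total length at most $n$, with $g<x_1-y_1<2g$. Put $\Delta=2000n^3g$. Suppose that the lower entries of the two lists are more than $\Delta$ apart from one another, and lie more than $\Delta$ below $y_1$. For $g<t<2g$, let $z$ consist of $x_1+t$, $y_1-t$ and all these lower entries. Then $z$ is $g/(20n)$-covered on the joined tree. The two branches of each model in this covering belong to the given coverings, and their lower eigenvalues are within $g/(10n)$ of those of $x$ and $y$.*

We use a standard estimate. Let $\mu$ be a simple eigenvalue of a symmetric matrix, with eigenvector $\psi$, at distance at least $d$ from the other eigenvalues. A symmetric perturbation $E$ with $\psi^{\mathsf T}E\psi=0$ and $\|E\|\le d/4$ moves it by at most

$$2\|E\|^2/d.\tag{6}$$

Indeed, by Weyl's inequality the new eigenvalue is at distance at least $d/2$ from the spectrum of the compression to $\psi^\perp$, and the Schur complement gives (6).

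Put $r=g/(10n)$. Restrict the two coverings to the cubes of half-side $r$, obtaining sets $U_A$ and $U_B$. Let

$$V=U_A\times U_B\times\big(g/(2n),\,10g\big),$$

where the last coordinate is the new root correlation $\varepsilon$. The closure of $V$ lies in $\Omega$. On it, the top eigenvalues of the branches are within $g/10$ of $x_1$ and $y_1$, and the coupling satisfies $\|E\|\le\varepsilon n/2\le5ng$. Apply (6) with $d=0.9\Delta$. Each lower eigenvalue of a branch moves by at most $g/(36n)<r/2$. These eigenvalues keep their order and become $\mu_3,\mu_4,\dots$.

At $\varepsilon=g/(2n)$ we have $\mu_1\le x_1+g/10+g/4$. At $\varepsilon=10g$ we test with the normalized sum of the two top eigenvectors. Each is a positive unit vector, so its entries sum to at least one. This gives $\mu_1\ge x_1+8g$. On the other hand, any list $z'$ with lower entries in $Q(z,r/2)$ has

$$x_1+0.95g<z_1'<x_1+2.05g.$$

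Use $(\mu_3,\mu_4,\dots;\mu_1)$ as linear coordinates, grouping the first ones by branch. Deform the spectral map linearly to the product map $(\Lambda_A,\Lambda_B;\,x_1+\varepsilon)$. This homotopy avoids $z'$ on $\partial V$:

- Over $\partial U_A$, some coordinate of $\Lambda_A$ is at distance $r$ from the corresponding entry of $x$. The perturbation and the displacement of $z'$ are each smaller than $r/2$. The same holds over $\partial U_B$.
- At either endpoint of $\varepsilon$, the last coordinates of both maps lie on the same side of $z_1'$.

The product map has nonzero degree, so $V$ is the required covering. This proves the lemma.

We now iterate Lemma 3. Fix two covered lists, the *seeds*, of lengths $L-1\ge3$ and $L$, with the same top entry $p$. For small $\eta>0$, every list within $L\eta$ of a seed, entry by entry, is $\eta$-covered and has gaps larger than $\eta$.

Any $N\ge L^2$ is a sum of $K$ block sizes, each equal to $L-1$ or $L$. Arrange the blocks as the leaves of a binary tree by repeatedly halving their number as evenly as possible. Blocks have height $0$. In this upper tree there are at most $2K/2^h$ nodes of height $h\ge1$, and each has at most $n_h=2^hL$ variables below it. Define

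$$g_0=\frac{\eta}{L},\qquad g_h=\frac{g_{h-1}}{10^5n_h^4},\qquad \Delta_h=2000\,n_h^3g_h.\tag{7}$$

Then $\Delta_h$ decreases, $\log(1/g_h)=O(h^2)$ for $h\geq1$, and

$$\sum_{k>h}2n_k\Delta_k\le g_h/20.\tag{8}$$

We build a spectrum from the root downwards. Each node receives a top value $P$ and records some entries. At the root choose $P\in(p,p+g_0)$. At a node of height $h\ge1$ with top value $P$, choose $t,d\in(g_h,2g_h)$, and set

$$P_{\rm left}=P-t,\qquad P_{\rm right}=P-t-d,\qquad \text{recorded entry}=P-2t-d.\tag{9}$$

All these numbers stay within $g_0$ of $p$. At a block of size $\ell$, choose $\ell-2$ of its lower entries within $\eta$ of their seed values. The last lower entry is fixed by requiring zero sum together with $P$. Record all $\ell-1$ of them.

The list of a node consists of its top value and the entries recorded at or below it. By (9) it has sum zero. In total there are $N-1$ choices and $N-1$ recorded entries.

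We exclude near coincidences scale by scale, in the spirit of multiscale analysis [12]. Call the choices *admissible* if any two entries recorded at different nodes are more than $\Delta_k$ apart, where $k$ is the height of the lowest common ancestor of those nodes.

Process parents before children. At a node of height $h$, only values $k>h$ arise from earlier entries, with at most $n_k$ entries for each $k$. By (8), the forbidden values have total length at most $g_h/20$. At an upper node this excludes at most $1/20$ of the range of $d$. At a block it excludes a fraction at most $Lg_0/(40\eta)=1/40$ of the choices. The admissible choices therefore form an open set of volume at least

$$g_0\prod_{\text{upper nodes}}\frac{g_h^2}{2}\ \prod_{\text{blocks}}\frac{(2\eta)^{\ell-2}}{2}\ \ge\ c_0^N,\tag{10}$$

where $c_0>0$ does not depend on $N$, because $\sum h^22^{-h}<\infty$.

The linear map from choices to recorded entries has integer coefficients. So does its inverse, since each top value is minus the sum of the entries recorded at or below its node. The map thus preserves volume.

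For admissible choices, Lemma 3 applies at each upper node from the bottom up, with $n=n_h$ and $g=g_h$. Its hypotheses hold for the following reasons.

- A child is $\eta$-covered, or $g_j/(20n_j)$-covered for some $j<h$. By (7), both radii exceed $20g_h$.
- Lower entries recorded at different nodes are more than $\Delta_h$ apart by admissibility. Those of one block are more than $\eta>\Delta_h$ apart.
- The lower entries of a child lie at least $g_{h-1}$ below its top value, and $g_{h-1}-2g_h>\Delta_h$.

Every admissible choice therefore yields a parameter vector in $\Omega$, on one fixed tree, whose spectrum is exactly the list of the root.

Different choices yield different parameter vectors. Suppose two choices yield the same vector, so that their root lists agree. By the last assertion of Lemma 3, the lower eigenvalues of the left branch are within $g_h$ of the entries that either choice places on the left. The entries to be distributed are more than $\Delta_h$ apart. Both choices therefore place the same entries on the left, and likewise on the right, so the lists of the two children agree. Each branch belongs to the covering built for that child, and the argument repeats down to the blocks.

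Let $k(\lambda)$ be the number of admissible choices that give the spectrum $\lambda$. A binary tree has at most $2^{N-1}$ automorphisms, so the fixed shape carries at least $2^{-N}k(\lambda)$ different models with spectrum $\lambda$.

Sorting the recorded entries is locally a permutation of coordinates. Hence $k$ is lower semicontinuous, and (10) gives $\int k(\lambda)\,d\lambda\ge c_0^N$. But the set of all sorted spectra has volume only

$$\frac{N^{N-1}}{(N-1)!\,N!}\le\frac{e^N}{N!}.\tag{11}$$

The average of $2^{-N}k$ is thus at least $c_1^NN!$, with $c_1=c_0/(2e)$. By (A), $2^{-N}k\le N!$ almost everywhere. It follows that

$$2^{-N}k(\lambda)>\tfrac12\,c_1^NN!\tag{12}$$

on an open set filling a fraction at least $c_1^N/2$ of all spectra.

It remains to choose the seeds. For (B), take a direct sum of many copies of $C_0$, and the same sum with one extra uncorrelated variable. By Lemma 1, both can be perturbed slightly to regular points of $\Omega$. Scale down the $M$ with the larger top eigenvalue until the two top eigenvalues agree, and use the two spectra as seeds. Every root list is within $L\eta$, entry by entry, of a union of seed lists. Its eigenvalue distribution, shifted by one, is therefore as close as we wish to that of $C_0$. With (12) this proves (B).

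For (C), take the seeds from Lemma 2, with $\delta/2$ in place of $\delta$, and again scale them to a common top entry. The admissible set depends only on the seed lists and on $\eta$. So (12) holds on the same open set for each of at least $(w-\delta/2)^N$ assignments of shapes to the blocks.

The blocks are the maximal subtrees with at most $L$ leaves. Two assignments can thus give the same shape only through one of the at most $2^{K-1}$ automorphisms of the upper tree. This leaves at least $(w-\delta/2)^N2^{-N/(L-1)}$ shapes, which exceeds $(w-\delta)^N$ for large $L$. This proves (C).

In conclusion, almost every spectrum belongs to only finitely many degenerate hierarchical models, but on open sets their number can be one or as large as $N!$ up to an exponential factor. The lower bound rests on three facts: (i) two models with nearly equal top eigenvalues can be joined while their other eigenvalues are prescribed exactly; (ii) on a balanced tree the conditions for doing so cost only a constant factor in volume per variable; (iii) sorting the eigenvalues forgets which node each one came from. The models constructed have weak factors at the upper levels of the hierarchy. We have not determined the number of isospectral partners of a typical model whose factors are strong at every level.
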